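\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title[Contraction Barriers for Kinetic Langevin Integrators]{Contraction Barriers for Kinetic Langevin Integrators with Several Gradient Evaluations per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Leimkuhler, Paulin and Whalley [arXiv:2306.08592, 2023] showed that eight kinetic Langevin integrators, each using one gradient per step, can be tuned to contract at a dimension-free rate of order $1/\kappa$ on strongly convex potentials with condition number $\kappa=M/m$. We determine how far this extends to two standard families that use several gradients.

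First, let an Ornstein--Uhlenbeck step alternate with any Hamiltonian splitting method of order three or more. We identify a finite critical condition number, equal to $2^{2/3}$ for the position form of the Forest--Ruth method. Below it, the scheme contracts at high friction and small stepsize. Above it, for every friction and every sufficiently small stepsize, there are potentials in large dimension $n$ on which the chain remembers its starting point for $e^{cn}$ steps.

Second, consider the randomized midpoint method of Shen and Lee with friction $\gamma\ge4\sqrt M$ and stepsize $h\le1/(2\gamma)$. It contracts for $h$ below a threshold of order $\kappa^{-1/4}M^{-1/2}$. Above a constant multiple of this threshold it can remain trapped for $n^{c\gamma/(mh)}$ steps. Its best dimension-free rate in this parameter range is of order exactly $\kappa^{-5/4}$. Both lower bounds hold in total variation and Wasserstein distance, so no choice of coupling avoids them.
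\end{abstract}

\maketitle

\section{Introduction}

Many sampling algorithms in statistics and molecular simulation are obtained by discretizing the kinetic Langevin equation
\begin{equation}\label{eq:sde}
dx_t=v_t\,dt,\qquad dv_t=-\nabla U(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dB_t .
\end{equation}
Here $x_t,v_t\in\R^n$, $\gamma>0$ is the friction and $B$ is a Brownian motion. The equilibrium density is proportional to $\exp(-U(x)-|v|^2/2)$. Error bounds for such an algorithm usually combine an estimate of its bias with a rate of convergence to its own invariant measure. This article concerns the rate of convergence.

Suppose that the Hessian of $U$ has spectrum in $[m,M]$, and let $\kappa=M/m$. Leimkuhler, Paulin and Whalley \cite{LPW1,LPW2} proved that eight integrators contract at a rate of order $mh/\gamma$ per step when $\gamma\gtrsim\sqrt M$ and the stepsize satisfies $h\lesssim1/\gamma$. The rate is independent of $n$, and the restrictions are independent of both $n$ and $\kappa$. All eight methods use one new gradient per step. The authors point out that methods with several gradients, such as the randomized midpoint method (RMM) of Shen and Lee \cite{SL}, lie outside their analysis. They propose a one-gradient randomized scheme, rOABAO, in its place.

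We show that this restriction cannot be removed by a better proof. For RMM, and for every splitting method of order above two combined with one Ornstein--Uhlenbeck step per iteration, the conclusion of \cite{LPW2} is false. In each case we locate the threshold at which it fails, exactly for splitting methods and up to a constant factor for RMM. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Algorithm & regime & worst-case behaviour\\
\hline
One-gradient schemes of \cite{LPW2} & $\gamma\gtrsim\sqrt M$, $h\lesssim1/\gamma$ & rate $\gtrsim mh/\gamma$\\
Nystr\"om, positive weights & $\gamma\gtrsim\sqrt M$, $h\lesssim1/\gamma$ & rate $\ge mh/(4\gamma)$\\
\hline
RMM & $h\le h_*/2$ & rate $\ge mh/(4\gamma)$\\
RMM & $h\ge C_0h_*$ & trapped for $n^{c_0\gamma/(mh)}$ steps\\
\hline
Splitting, $\kappa<\kappa_*$ & $\gamma\ge4\sqrt M$, small $h$ & rate $\ge\bar mh/(4\gamma)$\\
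Splitting, $\kappa>\kappa_*$ & any $\gamma$, any small $h$ & trapped for $e^{cn}$ steps\\
\hline
\end{tabular}
\medskip
\caption{Here $h_*=\kappa^{-1/4}M^{-1/2}$, and the RMM rows assume $\gamma\ge4\sqrt M$ and $h\le1/(2\gamma)$. The constants $\kappa_*$ and $\bar m$ are defined in \eqref{eq:kstar}; $\kappa_*$ is finite whenever the order exceeds two. In the lower bounds $h$ and $\gamma$ are fixed, the potential may depend on them, and $n\to\infty$.}
\label{tab}
\end{table}

The three behaviours correspond to positive, zero and negative weights on the gradients in a step. The importance of these signs is known in deterministic numerical analysis. Dahlquist and Jeltsch \cite{DJ} related positive weights to contractivity of Runge--Kutta methods. Sanz-Serna and Zygalakis \cite{SZ1}, in the work closest to ours, showed that one step of Runge's midpoint rule can increase Euclidean distances for a convex gradient flow, however small the stepsize. Our planar model for RMM is inspired by their configuration. It is also classical that splitting methods of order above two have negative coefficients \cite{GK,BC}. These facts do not by themselves imply slow convergence of a Markov chain. An expanding configuration might be visited rarely, and another metric or coupling might still contract. We construct fixed potentials on which the harmful configuration recurs step after step.

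Bou-Rabee \cite{BR}, building on \cite{GTD}, proved that the rate $1/\kappa$ is optimal for the standard Strang splittings. His examples show metastability at tunings that would otherwise give acceleration. We borrow from that paper the use of a dilation to make the noise negligible. Our examples include the high-friction regime, where the Strang splittings contract, and they give lower bounds larger than $\kappa$. For RMM, ergodicity was studied in \cite{HBE}. Chen, Chewi, Lu and Zhang \cite{CCLZ} give lower bounds on its bias at bounded $\kappa$, and a complexity upper bound proportional to $\kappa^{5/4}$ for the deterministic midpoint variant. We know of no earlier lower bound superlinear in $\kappa$ for the relaxation of RMM, and of no order barrier for the mixing of splitting methods.

The lower bounds are the main contribution. The contraction estimates, which show that the thresholds are sharp, adapt familiar arguments \cite{DJ,Mon,SZ2,LPW1}. We also extend the RMM estimate to stochastic gradients under the assumption used in \cite{LPW2}.

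\section{Assumptions and definitions}

\subsection{Assumptions on the potential}

\begin{assumption}\label{as:U}
The potential $U\in C^2(\R^n)$ satisfies $mI\preceq\nabla^2U\preceq MI$ everywhere, where $0<m\le M$.
\end{assumption}

Let $Y$ be the difference of two points and $g$ the difference of the gradients there. Then $g=QY$ for a symmetric matrix $Q$ with spectrum in $[m,M]$, and hence
\begin{equation}\label{eq:coco}
2\langle g,Y\rangle\ge m|Y|^2+|g|^2/M .
\end{equation}

\subsection{Modified Euclidean Norms}

For $z=(x,v)$ and $\ell>0$ we put
\[
w=x+\ell v,\qquad p=\ell v,\qquad \|z\|_\ell^2=|w|^2+|p|^2 .
\]
This is the norm $\|\cdot\|_{a,b}$ of \cite{Mon,LPW2} with $a=2\ell^2$ and $b=\ell$. We omit the subscript when $\ell=1/\gamma$. Throughout, $\eta=e^{-\gamma h}$, and a prime on a state variable marks its value after one step.

\subsection{Wasserstein Distance and Metastability}

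Fix a scheme and the numbers $m,M,h,\gamma$. Write $P_h$ for the transition kernel and $\mathcal W_p$ for the Euclidean Wasserstein distance.

\begin{definition}
A number $c\in(0,1)$ is a \emph{dimension-free rate} if there are constants $C_n$, growing at most polynomially in $n$, such that
\begin{equation}\label{eq:rate}
\mathcal W_2^2(\nu P_h^k,\tilde\nu P_h^k)\le C_n(1-c)^k\,\mathcal W_2^2(\nu,\tilde\nu)
\end{equation}
for all $n$ and $k$, all $U$ satisfying Assumption~\ref{as:U}, and all initial laws with finite second moments.
\end{definition}

Contraction of synchronously coupled chains, which share all their random inputs, implies \eqref{eq:rate}. Our lower bounds take the following form.

\begin{definition}
The scheme is \emph{metastable up to time $T_n$} if the following holds. For all large $n$ there are a $C^\infty$ potential $U_n$ satisfying Assumption~\ref{as:U}, a coordinate $j$, and two states $z_n^\pm$ within distance $O(\sqrt n)$ of $(\arg\min U_n,0)$, such that
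\[
\mathbb P_{z_n^\pm}\big(\pm x_{k,j}\ge1\text{ for all }0\le k\le T_n\big)\longrightarrow1\qquad(n\to\infty).
\]
\end{definition}

\begin{proposition}\label{prop:meta}
Suppose the scheme is metastable up to time $T_n$. Uniformly for $k\le T_n$, the laws $\delta_{z_n^\pm}P_h^k$ are at total variation distance $1-o(1)$ and at $\mathcal W_1$ distance at least $2-o(1)$. If $T_n/\log n\to\infty$, the scheme has no dimension-free rate.
\end{proposition}

\begin{proof}
Test the two laws against the event $\{x_j>0\}$ and against $x_j$ truncated to $[-1,1]$. For the last claim, \eqref{eq:rate} would give $1\le O(nC_n)(1-c)^{\lfloor T_n\rfloor}$, which fails for large $n$.
\end{proof}

In particular, at each time $k\le T_n$ one of the two chains is at total variation distance at least $1/2-o(1)$ from any given invariant measure. Our results are therefore separate from the question of bias.

\section{Proof Strategy}\label{sec:strategy}

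A method with a zero or negative weight can be destabilized if its stages are allowed to use different convex potentials. We show that in high dimension a single potential can imitate this. Discretization error gives the stages slightly different stationary laws. Empirical averages over many independent coordinates, which we call the \emph{bath}, therefore reveal which stage is being evaluated. The potential uses these averages to choose the force on one or two other coordinates.

All our schemes have the following structure. Step $k$ draws a scalar $u_k$, common to all coordinates and absent if the scheme is not randomized. It also draws Gaussian noise which, given $u_k$, is i.i.d.\ across coordinates. The draws for different steps are i.i.d. Each evaluation point, and the new state, is a linear combination of $x$, $v$, the noise and the gradients already computed in that step. The coefficients are bounded scalars that may depend on $u_k$.

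\begin{definition}
A \emph{probe} is a pair $(V,f)$ of smooth functions on $\R$ such that:
\begin{itemize}
\item $f,f',f''$ are bounded, and $m<\inf V''\le\sup V''<M$;
\item one step of the scheme for $V$ is a strict contraction in some norm on $\R^2$, uniformly in the random inputs.
\end{itemize}
\end{definition}

Running the scheme for $V$ from time $-\infty$ gives a stationary solution with finite second moments. In Section~\ref{sec:schemes} we attach to each gradient evaluation a \emph{label} $\omega$ in a compact metric space $\Omega$. If $X$ is the corresponding evaluation point of the stationary solution, then
\[
r(\omega)=\E\big[f(X)\mid(u_k)_{k\in\mathbb Z}\big]
\]
will be a continuous function of the label alone. We call it the \emph{reading} of the probe. Two labels are \emph{distinguishable} if some probe gives them different readings.

\begin{proposition}\label{prop:switch}
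Let $\Omega_1,\dots,\Omega_J\subset\Omega$ be compact, and suppose that labels in different sets are distinguishable. Let $V_1,\dots,V_J$ be smooth even functions on $\R^d$ whose Hessians have spectrum in a fixed compact subset of $(m,M)$, and let $A\ge1$.

There are constants $\epsilon_1,c,C>0$ for which the following holds for all large $n$, with $R=\epsilon_1\sqrt n$. There is a smooth potential $U_n(q,y)$ on $\R^{n-d}\times\R^d$, even in $y$, which satisfies Assumption~\ref{as:U} and $|\nabla U_n(0)|\le C\sqrt n$. There is also an initial law for $q$ and its velocity, with second moment at most $Cn$, with the following property. For any $T$ and any initial $y$ and $y$-velocity, outside an event of probability at most $CTe^{-cn}$, every evaluation with $|y|\le AR$ in the first $T$ steps returns
\[
\nabla_yU_n=R\,\nabla V(y/R).
\]
Here $V$ is a convex combination of $V_1,\dots,V_J$ with coefficients depending only on $q$, and $V=V_j$ whenever the label lies in $\Omega_j$.
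\end{proposition}

\begin{proof}
\emph{Choice of probes.} A probe that distinguishes two labels also distinguishes all nearby pairs. By compactness there are finitely many probes $(V^{(l)},f^{(l)})$, $1\le l\le L$, whose vector of readings $\mathbf r$ maps the $\Omega_j$ onto disjoint compact subsets of $\R^L$. Choose $\Delta>0$ and smooth functions $\chi_j\ge0$ on $\R^L$ with bounded derivatives, such that $\sum_j\chi_j=1$ and $\chi_j=1$ within distance $2\Delta$ of $\mathbf r(\Omega_j)$.

\emph{Truncation.} We may assume $V_j(0)=0$. By evenness, $|V_j-V_1|\le M|y|^2$ and $|\nabla(V_j-V_1)|\le M|y|$. Let $\Theta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\Lambda\ge1+\log A$ set
\[
Z_j(y)=\Theta(\Lambda^{-1}\log|y|)\,\big(V_j(y)-V_1(y)\big).
\]
The first and second derivatives of the cutoff are $O(\Lambda^{-1}|y|^{-1})$ and $O(\Lambda^{-1}|y|^{-2})$. Thus $\nabla^2(V_1+Z_j)$ is within $O(1/\Lambda)$ of a convex combination of $\nabla^2V_1$ and $\nabla^2V_j$. Fix $\Lambda$ so large that its spectrum stays in a compact subset of $(m,M)$. Each $Z_j$ has compact support, and $V_1+Z_j=V_j$ near $\{|y|\le A\}$.

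\emph{The potential.} Divide the coordinates of $q$ into $L$ blocks of nearly equal size. Let $S_l(q)$ be the average of $f^{(l)}(q_i)$ over block $l$, and define
\[
U_n(q,y)=\sum_l\sum_{i\in\text{block }l}V^{(l)}(q_i)+R^2V_1(y/R)+R^2\sum_j\chi_j(S(q))\,Z_j(y/R).
\]
The $yy$ block of the Hessian is a convex combination of the matrices $\nabla^2(V_1+Z_j)$. We have $|\nabla S_l|=O(n^{-1/2})$, and $\nabla^2S_l$ has operator norm $O(n^{-1})$. The last sum therefore contributes $O(\epsilon_1)$ to the $qy$ block and $O(\epsilon_1^2)$ to the $qq$ block. Assumption~\ref{as:U} holds when $\epsilon_1$ is small, and $|\nabla U_n(0)|=O(\sqrt n)$.

\emph{The bath.} Let $q^\circ$ be the stationary solution for the first sum alone, driven by the same random inputs. Start $q$ and its velocity from the state of this solution at time $0$. The last sum changes $\nabla_qU_n$ by a vector of norm $O(R^2/\sqrt n)$, whatever the value of $y$. The unperturbed step is a strict contraction in the $\ell^2$ sum of the norms belonging to the probes. Summing a geometric series shows that corresponding evaluation points satisfy $|q-q^\circ|=O(R^2/\sqrt n)$ at all times. Hence $|S(q)-S(q^\circ)|=O(\epsilon_1^2)\le\Delta$ for small $\epsilon_1$.

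Given $(u_k)$, the coordinates of $q^\circ$ within a block are i.i.d. At an evaluation with label $\omega$, Hoeffding's inequality gives $|S(q^\circ)-\mathbf r(\omega)|\le\Delta$ except with probability $Ce^{-cn}$. When this holds and $\omega\in\Omega_j$, we have $\chi_j(S(q))=1$. A union bound finishes the proof.
\end{proof}

To prove metastability it now suffices to keep $y_1\ge1$ up to time $T_n$ with probability $1-o(1)$, starting $y$ and its velocity at a point of norm $O(R)$. By Markov's inequality, the random initial state of the bath can then be replaced by a deterministic one of norm $O(\sqrt n)$. Reflecting $y$ and its velocity gives the second initial state.

\section{Numerical Integrators}\label{sec:schemes}

\subsection{Splitting Methods}

Define the drift, the kick and the Ornstein--Uhlenbeck step by
\[
\mathcal A(t):x\to x+tv,\qquad\mathcal B(t):v\to v-t\nabla U(x),\qquad\mathcal O:v\to\eta v+\sqrt{1-\eta^2}\,\xi,
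\]
where $\xi\sim\mathcal N(0,I)$. A consistent Hamiltonian splitting method is a product, applied from left to right,
\[
\Psi=\mathcal B(b_0h)\,\mathcal A(a_1h)\,\mathcal B(b_1h)\cdots\mathcal A(a_sh)\,\mathcal B(b_sh),\qquad\sum_ia_i=\sum_ib_i=1,
\]
with fixed real coefficients. After merging adjacent factors we may assume that $a_1,\dots,a_s$ and $b_1,\dots,b_{s-1}$ are nonzero. The end coefficients $b_0,b_s$ may vanish.

The Langevin scheme $\Psi\mathcal O$ applies $\Psi$ and then $\mathcal O$. This is a standard way to obtain high order for the invariant measure \cite{BO,AVZ}. The two forms of the Verlet method give OBABO and OABAO, observed at a different point of the cycle.

Let $Y_0=x,Y_1,\dots,Y_s=x'$ be the positions at the kicks, and put $c_i=a_1+\dots+a_i$, with $c_0=0$. The last kick of one step and the first kick of the next use the same position. We therefore take $\Omega=\{0,\dots,s-1\}$ and give $Y_i$ the label $i$ modulo $s$. The \emph{weights} are $\beta_0=b_0+b_s$ and $\beta_i=b_i$ for $1\le i<s$. Set
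\begin{equation}\label{eq:kstar}
\beta_-=\sum_{i:\,\beta_i<0}|\beta_i|,\qquad\kappa_*=1+\frac1{\beta_-}\in(1,\infty],\qquad\bar m=m-\beta_-(M-m).
\end{equation}
Then $\bar m>0$ exactly when $\kappa<\kappa_*$.

For example, let $\vartheta=1/(2-2^{1/3})$. The fourth-order method of Forest and Ruth \cite{FR,Yo}, in position form, has
\[
a=\tfrac12(\vartheta,1-\vartheta,1-\vartheta,\vartheta),\qquad b=(0,\vartheta,1-2\vartheta,\vartheta,0),
\]
so $\kappa_*=2^{2/3}\approx1.59$. Exchanging drifts and kicks gives $\kappa_*=1/(2^{1/3}-1)\approx3.85$.

\subsection{Runge--Kutta--Nystr\"om Methods}

More generally, $\Psi$ may be an explicit Nystr\"om method
\begin{equation}\label{eq:rkn}
Y_i=x+hc_iv-h^2\sum_{j<i}a_{ij}g_j,\qquad\Psi(x,v)=\Big(x+hv-h^2\sum_id_ig_i,\ v-h\sum_ib_ig_i\Big),
\end{equation}
where $g_i=\nabla U(Y_i)$ and $\sum_ib_i=1$. The classical fourth-order Runge--Kutta method has this form, with $b=\frac16(1,2,2,1)$.

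\subsection{Randomized midpoint method}

Let $\psi(t)=(1-e^{-\gamma t})/\gamma$ and $\phi(t)=\int_0^t\psi$, so that $\phi(t)\le t^2/2$. One step of RMM \cite{SL} draws $u$ uniformly from $[0,h]$ and an independent Brownian motion $B$, and sets
\begin{equation}\label{eq:rmm}
\begin{aligned}
Y&=x+\psi(u)v-\phi(u)\nabla U(x)+\sqrt{2\gamma}\textstyle\int_0^u\psi(u-t)\,dB_t,\\
x'&=x+\psi(h)v-h\psi(h-u)\nabla U(Y)+\sqrt{2\gamma}\textstyle\int_0^h\psi(h-t)\,dB_t,\\
v'&=\eta v-he^{-\gamma(h-u)}\nabla U(Y)+\sqrt{2\gamma}\textstyle\int_0^he^{-\gamma(h-t)}\,dB_t .
\end{aligned}
\end{equation}
We call the evaluation at $x$ the \emph{predictor} and the evaluation at $Y$ the \emph{midpoint}. Write $g_0$ and $g$ for the two gradients, and let $\delta=h/\gamma$ and $\ell=1/\gamma$. Without the noise, \eqref{eq:rmm} becomes
\begin{equation}\label{eq:wp}
Y=w-e^{-\gamma u}p-\phi(u)g_0,\qquad w'=w-\delta g,\qquad p'=\eta p-\delta e^{-\gamma(h-u)}g .
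\end{equation}
The predictor has weight zero in the final update.

The labels are sequences $\omega=(\omega_0,\omega_1,\dots)$ in $\Omega=[0,h]^{\mathbb N_0}$, with the product topology. We put $\omega_0=u$ for a midpoint and $\omega_0=0$ for a predictor. This is consistent because $Y=x$ when $u=0$. For $i\ge1$, $\omega_i$ is the value of $u$ drawn $i$ steps earlier. By contraction, a reading is a uniform limit of expectations over finitely many steps, so it is continuous in $\omega$.

\section{Convergence Rates}

Below, $z_k$ and $\tilde z_k$ are synchronously coupled chains for any potential satisfying Assumption~\ref{as:U}, in any dimension.

\begin{theorem}[Splitting methods]\label{thm:split}
Let $\Psi$ be a consistent splitting method, and consider the scheme $\Psi\mathcal O$.
\begin{enumerate}
\item[(a)] If $\Psi$ has order at least three, then $\kappa_*<\infty$.
\item[(b)] If $\kappa<\kappa_*$ and $\gamma\ge4\sqrt M$, there is $h_0=h_0(\Psi,m,M,\gamma)>0$ such that for $h\le h_0$,
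\[
\|z_k-\tilde z_k\|^2\le2\Big(1-\frac{\bar mh}{4\gamma}\Big)^k\|z_0-\tilde z_0\|^2 .
\]
\item[(c)] If $\kappa>\kappa_*$, there is $\epsilon_0=\epsilon_0(\Psi,\kappa)>0$ with the following property. For all $\gamma,h>0$ with $h\max\{\gamma,\sqrt M\}\le\epsilon_0$, the scheme is metastable up to time $e^{cn}$, for some $c=c(\Psi,m,M,\gamma,h)>0$.
\end{enumerate}
\end{theorem}

Thus, if $\Psi\mathcal O$ has dimension-free rates at arbitrarily small stepsizes for every condition number and some fixed friction, then the splitting method $\Psi$ has order at most two.

\begin{theorem}[Randomized midpoint method]\label{thm:rmm}
There are absolute constants $c_0,C_0,C_0'>0$ such that the following holds for RMM in the range $\gamma\ge4\sqrt M$, $0<h\le1/(2\gamma)$. Let $h_*=\kappa^{-1/4}M^{-1/2}$.
\begin{enumerate}
\item[(a)] If $h\le h_*/2$, then for every sequence of midpoints,
\[
\|z_k-\tilde z_k\|^2\le\Big(1-\frac{mh}{4\gamma}\Big)^k\|z_0-\tilde z_0\|^2 .
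\]
\item[(b)] If $h\ge C_0h_*$, the scheme is metastable up to time $n^{c_0\gamma/(mh)}$.
\item[(c)] The supremum of the dimension-free rates over this range of $(\gamma,h)$ lies between $\kappa^{-5/4}/128$ and $C_0'\kappa^{-5/4}$.
\end{enumerate}
\end{theorem}

The change at $h\asymp h_*$ is large. Put $\tau=\gamma\log n/(mh)$. Below the threshold, two states at distance $O(\sqrt n)$ come within distance $o(1)$ in $O(\tau)$ steps. Above it, this can take $e^{c_0\tau}$ steps. Part (c) also shows that, at high friction, the best dimension-free rate of rOABAO \cite{LPW2} exceeds that of RMM by a factor of order at least $\kappa^{1/4}$.

There is no conflict with the accuracy bounds of \cite{SL}. At a fixed stepsize these allow an error proportional to $\sqrt n$, and our two trapped chains are separated by a small multiple of $\sqrt n$.

Neither obstruction occurs when every gradient has positive weight, even at order four.

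\begin{theorem}[Positive weights]\label{thm:pos}
Let $\Psi$ be given by \eqref{eq:rkn} with all $b_i>0$. There is $\epsilon_0=\epsilon_0(\Psi)>0$ such that, for $\gamma\ge\sqrt M/\epsilon_0$, $h\le\epsilon_0/\gamma$ and $\ell=h/(1-\eta)$, the scheme $\Psi\mathcal O$ satisfies
\[
\|z_k-\tilde z_k\|_\ell^2\le\Big(1-\frac{mh}{4\gamma}\Big)^k\|z_0-\tilde z_0\|_\ell^2 .
\]
\end{theorem}

\section{Proofs of Theorems \ref{thm:split}, \ref{thm:rmm} and \ref{thm:pos}}

In the contraction proofs, $x,v,w,p,Y,g$ denote differences between the two coupled chains, and $\mathcal E=|w|^2+|p|^2$.

\subsection{Splitting methods}

For $U(x)=\lambda x^2/2$ on $\R$, the map $\Psi$ is a matrix of determinant one whose entries are polynomials in $\lambda$. Expanding $Y_j=x+c_jhv-h^2\lambda\sum_{i<j}b_i(c_j-c_i)Y_i$ gives $\Psi_{12}=h(1+O(h^2\lambda))$ and
\begin{equation}\label{eq:expand}
\begin{aligned}
\Psi_{11}&=1-h^2\lambda\sum_ib_i(1-c_i)+h^4\lambda^2\sum_{i<j}b_ib_j(c_j-c_i)(1-c_j)+O(h^6\lambda^3),\\
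\Psi_{22}&=1-h^2\lambda\sum_ib_ic_i+h^4\lambda^2\sum_{i<j}b_ib_j(c_j-c_i)c_i+O(h^6\lambda^3).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:split}(a)]
This is a version of the theorem on negative coefficients \cite{GK,BC}. We include a proof because the two end kicks have been merged.

Take $\lambda=1$. Order three means that $\Psi$ differs from the exact rotation by $h^4\Psi^{(4)}+O(h^5)$ for some matrix $\Psi^{(4)}$. Since $\det\Psi=1$, this matrix has trace zero, so $\operatorname{tr}\Psi=2\cos h+O(h^5)$. By \eqref{eq:expand},
\[
\frac1{12}=\sum_{0\le i<j\le s}b_ib_j\,t_{ij}(1-t_{ij})=\sum_{0\le i<j<s}\beta_i\beta_j\,t_{ij}(1-t_{ij}),\qquad t_{ij}=c_j-c_i .
\]
The function $k(t)=\frac16-\sum_{l\ge1}\cos(2\pi lt)/(\pi l)^2$ is even, periodic and equal to $t(1-t)$ on $[0,1]$. Hence $t(1-t)\le k(t)$ for all real $t$. If all $\beta_i\ge0$, it follows that
\[
\frac1{12}\le\frac12\sum_{i,j}\beta_i\beta_j\,k(t_{ij})=\frac1{12}-\sum_{l\ge1}\frac{1}{2\pi^2l^2}\Big|\sum_j\beta_je^{2\pi\mathrm ilc_j}\Big|^2 .
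\]
All nonconstant Fourier coefficients of the atomic probability measure $\sum_j\beta_j\delta_{c_j}$ on $\R/\mathbb Z$ would then vanish. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}(b)]
In each chain, replace the velocity by $v+\eta hb_s\nabla U(x)$. This changes distances by a factor $1+O(h)$. In the new variables the last kick disappears, and the first has coefficient $b_0+\eta b_s=\beta_0+O(h)$. The differences therefore satisfy
\[
x'=x+hv+O(h^2\|z\|),\qquad v'=v-h\gamma v-h\bar Qx+O(h^2\|z\|),
\]
with constants independent of $n$ and $U$. Here $\bar Q=\sum_i\beta_iQ_i$, and each $Q_i$ is symmetric with spectrum in $[m,M]$. Since $\beta_-(M-m)<m$, we have $\bar mI\preceq\bar Q\preceq2MI$. The coefficient of $h$ in $\mathcal E'-\mathcal E$ is
\[
-\frac2\gamma\langle\bar Qx,x+2p\rangle-2\gamma|p|^2\le-\frac1\gamma\Big(\langle\bar Qx,x\rangle-4\langle\bar Qp,p\rangle+2\gamma^2|p|^2\Big)\le-\frac{\bar m}{2\gamma}\,\mathcal E,
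\]
where we used $\gamma^2\ge16M$ and $\mathcal E\le2|x|^2+3|p|^2$. For small $h$ the remainder costs at most half of this, and the change of variables costs at most a factor $2$.
\end{proof}

For the lower bound we must distinguish stages with weights of different signs. Gaussian probes suffice.

\begin{proposition}\label{prop:gauss}
If $m<M$ and $\epsilon=h\max\{\gamma,\sqrt M\}$ is small enough, depending only on $\Psi$, then $(\lambda x^2/2,\cos)$ is a probe for every $\lambda\in(m,M)$. Any two labels with different weights are distinguished by one of these probes.
\end{proposition}

\begin{proof}
The linear part of $\Psi\mathcal O$ has determinant $\eta\in(0,1)$. By \eqref{eq:expand} its trace is $1+\eta-h^2\lambda(1+O(\epsilon))$, which lies in $(0,1+\eta)$. Its spectral radius is therefore less than one, which proves the first claim. The reading at label $i$ is $\exp(-\frac12\operatorname{Var}Y_i)$. We compute these stationary variances, and may assume $s\ge2$.

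Let $\tilde v$ be the velocity just before $\mathcal O$. Then $x'=\Psi_{11}x+\Psi_{12}v$ and $x=\Psi_{22}x'-\Psi_{12}\tilde v$. Write $\Sigma=\E x^2>0$. Stationarity gives
\[
\E[xx']=\Psi_{11}\Sigma+\Psi_{12}\E[xv]=\Psi_{22}\Sigma-\Psi_{12}\E[x'\tilde v],\qquad\E[xv]=\eta\,\E[x'\tilde v].
\]
So the correlation of $x$ and $x'$ is $\varrho=(\Psi_{11}+\eta\Psi_{22})/(1+\eta)$.

Let $E_i$ be the $(1,2)$ entry of the part of $\Psi$ that ends with the $i$th drift, and $\tilde E_i$ that of the remaining part. Put $E_0=0$ and $\tilde E_0=\Psi_{12}$. Both parts have determinant one, so eliminating $v$ gives $\Psi_{12}Y_i=\tilde E_ix+E_ix'$. Consequently
\[
\operatorname{Var}Y_i=\Sigma\,\Psi_{12}^{-2}N_i,\qquad N_i=E_i^2+\tilde E_i^2+2\varrho E_i\tilde E_i .
\]
If labels $i\neq j$ have equal readings for all $\lambda\in(m,M)$, then $N_i=N_j$ as polynomials in $\lambda$. We compare their leading terms.

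The leading term of a $(1,2)$ entry takes the off-diagonal entry from every factor between the first and the last drift, inclusive. Let $\Pi=h^{2s-1}\prod_{i=1}^sa_i\prod_{i=1}^{s-1}(-b_i)\ne0$ and $\hat b=b_0+\eta b_s$. For $1\le i<s$, with dots for terms of lower degree,
\[
\Psi_{12}=\Pi\lambda^{s-1}+\cdots,\qquad E_i\tilde E_i=-\frac{\Pi}{hb_i}\lambda^{s-2}+\cdots,\qquad\deg(E_i^2+\tilde E_i^2)\le2s-4 .
\]
Separating the two end kicks in the same way gives
\[
(1+\eta)\varrho=-h\hat b\lambda\Psi_{12}+\frac\Pi h\Big(\frac1{a_1}+\frac\eta{a_s}\Big)\lambda^{s-1}+\cdots .
\]

Suppose first that $\hat b\ne0$. All the $N_i$ then have degree $2s-2$. The leading coefficient is $\Pi^2$ for $i=0$, and $2\hat b\Pi^2/((1+\eta)b_i)$ otherwise. For $i,j\ge1$, equality $N_i=N_j$ forces $\beta_i=\beta_j$. Equality $N_i=N_0$ forces $\beta_i=2\hat b/(1+\eta)=\beta_0+O(\epsilon)$, and hence $\beta_i=\beta_0$ when $\epsilon$ is small.

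Now suppose that $\hat b=0$. The number $1/a_1+\eta/a_s$ vanishes for at most one $\eta$, so it is nonzero for all small $\epsilon>0$. For $i\ge1$, $N_i$ then has degree $2s-3$, and its leading coefficient is $1/b_i$ times a nonzero number independent of $i$. The polynomial $N_0$ has degree $2s-2$. Again $N_i=N_j$ forces $\beta_i=\beta_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}(c)]
Since $\kappa>\kappa_*$, we can choose $m<m_1<M_1<M$ with $(1+\beta_-)(M_1-m_1)>M_1$. Let $V_-(y)=M_1y^2/2$. Let $V_+$ be smooth and even, with $m_1\le V_+''\le M_1$ and $V_+''=M_1$ on $[1,\infty)$. Then $V_+'(y)=M_1y-\alpha$ for $y\ge1$, where $\alpha$ is a constant. Taking $V_+''=m_1$ on most of $[0,1]$ makes $\alpha$ close to $M_1-m_1$, so we can arrange
\[
y^*:=(1+\beta_-)\alpha/M_1>1 .
\]

Assign $V_-$ to the labels of negative weight and $V_+$ to the others. Consider the noise-free affine scheme with gradients $g_i=M_1Y_i$ at the former labels and $g_i=M_1Y_i-\alpha$ at the latter. Its linear part has spectral radius less than one, as shown above, so it has a unique fixed point $(\bar y,\bar v)$.

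We locate this point, with constants depending only on $\Psi$ and $\kappa$. Put $\Lambda=1+|\bar y|+h|\bar v|$, so that $|g_i|=O(M\Lambda)$. The position equation gives $h|\bar v|=O(\epsilon^2\Lambda)$. Hence $Y_i=\bar y+O(\epsilon^2\Lambda)$ and $\Lambda\le2(1+|\bar y|)$. The velocity equation reads $\eta h\sum_ib_ig_i=-(1-\eta)\bar v$, so $\sum_ib_ig_i=O(\epsilon M\Lambda)$. On the other hand,
\[
\sum_ib_ig_i=M_1(\bar y-y^*)+O(\epsilon^2M\Lambda).
\]
It follows that $Y_i=y^*+O(\epsilon)$ for all $i$. For small $\epsilon$ these points all lie in $(1,A)$, where $A=y^*+1$.

By Proposition~\ref{prop:gauss} we may apply Proposition~\ref{prop:switch} with $d=1$ and this assignment. Start $y$ and its velocity at $R(\bar y,\bar v)$. Outside the exceptional event, and as long as its evaluation points stay in $[R,AR]$, the $y$-chain coincides with the dilated affine scheme driven by the same noise. The deviation of that scheme from its fixed point is a centred Gaussian process, with variance bounded uniformly in time and in $R$. The probability that an evaluation point leaves $[R,AR]$ within $T$ steps is therefore at most $CT(e^{-cn}+e^{-cR^2})$. As $R=\epsilon_1\sqrt n$, this tends to zero for $T=e^{c'n}$ with $c'>0$ small.
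\end{proof}

\begin{remark}
For the position Forest--Ruth method we can say how large $n$ must be. Fix $m,M,\gamma$ with $\kappa>2^{2/3}$, and use a single Gaussian probe. The method is symmetric, so $\Psi_{11}=\Psi_{22}$ and the stationary covariance is $\operatorname{diag}(-\Psi_{12}/\Psi_{21},1)$. Thus
\[
\operatorname{Var}Y_i=\Sigma+h^2\Big(c_i^2-2\sum_{j<i}b_j(c_i-c_j)\Big)+O(h^4).
\]
The bracket equals $\vartheta^2/4$ at the two positive kicks and $(1-2\vartheta)^2/4$ at the negative one. Label $0$ carries no kick and can be ignored.

In Proposition~\ref{prop:switch} we may therefore take $\Delta\asymp h^2$, with $\nabla\chi_j=O(\Delta^{-1})$ and $\nabla^2\chi_j=O(\Delta^{-2})$, and set $R=\epsilon_1\Delta\sqrt n$. The Hessian error remains $O(\epsilon_1)$. The extra force on the bath is $O(R^2/(\Delta\sqrt n))$ and enters each step with a factor $h$. The linear schemes contract by $1-ch$ in a fixed norm, so this force moves $S(q)$ by $O(\epsilon_1^2\Delta)$, and the Gaussian deviation of $y$ has variance bounded uniformly in $h$.

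For small $h$, the probability of escape within $T$ steps is thus at most $CTe^{-ch^4n}$, with $c,C$ independent of $h$ and $n$. The obstruction is present as soon as $h\gg n^{-1/4}$, up to a logarithm.
\end{remark}

\subsection{Randomized midpoint method}

In the range of Theorem~\ref{thm:rmm} we have
\[
h^2M\le\tfrac1{64},\qquad\delta M\le\tfrac1{32},\qquad1-\eta^2\ge\delta\gamma^2,\qquad1-\eta\ge8\delta M .
\]

\begin{proof}[Proof of Theorem \ref{thm:rmm}(a)]
The differences obey \eqref{eq:wp}. Substituting $w=Y+e^{-\gamma u}p+\phi(u)g_0$ in the cross term gives
\[
\frac{\mathcal E'-\mathcal E}\delta\le-2\langle g,Y\rangle+h^2|g||g_0|+4|g||p|+2\delta|g|^2-\gamma^2|p|^2 .
\]
We use \eqref{eq:coco} together with $4|g||p|\le|g|^2/(2M)+8M|p|^2$ and $h^2|g||g_0|\le|g|^2/(4M)+Mh^4|g_0|^2$. This yields
\begin{equation}\label{eq:diss}
\frac{\mathcal E'-\mathcal E}\delta\le-m|Y|^2-\frac{\gamma^2}2|p|^2+Mh^4|g_0|^2 .
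\end{equation}
Since $|w|^2\le2|Y|^2+4|p|^2+h^4|g_0|^2$, the right side is at most $-\frac m2\mathcal E+\frac32Mh^4|g_0|^2$. Finally, $|g_0|^2\le2M^2\mathcal E$, and $h\le h_*/2$ gives $3M^3h^4\le m/4$.
\end{proof}

The stationary variances of RMM fluctuate with the past midpoints, as is also observed in \cite{CCLZ}. To separate the current offset from these fluctuations we use oscillating probes.

\begin{proposition}\label{prop:ripple}
Let $m<M$, $\gamma\ge4\sqrt M$ and $h\le1/(2\gamma)$. Any two RMM labels $\omega,\tilde\omega$ with $\omega_0\ne\tilde\omega_0$ are distinguishable.
\end{proposition}

\begin{proof}
All expectations in this proof are conditional on the midpoints. Let $V_t'(x)=\lambda x+tg(x)$, where $0<\lambda<M$ and $g(x)$ is $\cos kx$ or $\sin kx$, with $k>0$. For small $|t|$, Theorem~\ref{thm:rmm}(a) applies to $V_t$ with curvature bounds $\lambda\pm|t|k$, because $h\le1/(8\sqrt M)$. If also $\lambda>m$, then $(V_t,f)$ is a probe, where $f$ is a bounded primitive of $g$.

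Let $X^t$ be the stationary evaluation point with label $\omega$. Enumerate as $Y_j^t$ the predictor point of the current step and all evaluation points of earlier steps. Let $\tau_j$ be the time lag from $Y_j^t$ to $X^t$. It equals $\omega_0$ for the current predictor. For the step $i\ge1$ steps back, it equals $\omega_0+ih$ at the predictor and $\omega_0+ih-\omega_i$ at the midpoint. Variation of constants gives
\begin{equation}\label{eq:voc}
X^t=X^0-t\sum_jG_j(\lambda)\,g(Y_j^t).
\end{equation}
Each $G_j$ is a polynomial in $\lambda$, and $\sum_j|G_j(\lambda)|<\infty$ by contraction. From \eqref{eq:rmm},
\begin{equation}\label{eq:green}
G_j(0)=\begin{cases}\phi(\omega_0)&\text{for the current predictor,}\\0&\text{for earlier predictors,}\\h\psi(\tau_j)&\text{for midpoints.}\end{cases}
\end{equation}

Put $D_j(\lambda)=\E(X^0-Y_j^0)^2$. We need two properties of this function.

First, $D_j$ is analytic on $(0,M)$. The one-step matrices have norm bounded by a constant less than one, uniformly in $u$, and this persists in a complex neighbourhood of each $\lambda$. The series of polynomials giving the stationary covariances converges uniformly there.

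Second, $D_j(\lambda)\to2\phi(\tau_j)$ as $\lambda\downarrow0$. Indeed, the contraction rate $\delta\lambda/4$ and the independence of the centred noises bound all stationary second moments by $C/\lambda$. The forces $\lambda Y_i^0$ therefore tend to zero in $L^2$, uniformly in $i$. The velocity differs from the stationary Ornstein--Uhlenbeck process driven by $B$ by a geometrically weighted sum of these forces. So $X^0-Y_j^0$ converges in $L^2$ to the integral of that process over an interval of length $\tau_j$. This integral has variance $2\phi(\tau_j)$.

By \eqref{eq:voc} and dominated convergence, the derivative of $\E f(X^t)$ at $t=0$ is $-\sum_jG_j\E[g(X^0)g(Y_j^0)]$. The variables here are jointly Gaussian and centred. Adding the results for the two choices of $g$ shows that the readings determine
\[
\sum_jG_j\,\E\cos\big(k(X^0-Y_j^0)\big)=\sum_jG_j(\lambda)\,e^{-k^2D_j(\lambda)/2}
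\]
for all $k>0$ and $\lambda\in(m,M)$. By uniqueness of Laplace transforms, they determine the finite signed measure $\sum_jG_j(\lambda)\delta_{D_j(\lambda)}$.

Suppose that $\omega$ and $\tilde\omega$ are not distinguishable. We may assume $\omega_0>0$. Let $D_*$ be the function $D_j$ of the current predictor of $\omega$, and mark the quantities belonging to $\tilde\omega$ with tildes. By analyticity, each $D_j$ or $\tilde D_j$ is either identical to $D_*$ or meets it at only countably many $\lambda$. Comparing the masses at $D_*(\lambda)$ gives
\[
\sum_{j:\,D_j\equiv D_*}G_j(\lambda)=\sum_{j:\,\tilde D_j\equiv D_*}\tilde G_j(\lambda)
\]
for all but countably many $\lambda\in(m,M)$.

Since $\phi$ is strictly increasing, the limit $\lambda\downarrow0$ shows that every index in these sums has lag $\omega_0$. The sums are thus finite, so they are equal as polynomials, and we may put $\lambda=0$. The current predictor of $\tilde\omega$ does not appear, because its lag is $\tilde\omega_0\ne\omega_0$. By \eqref{eq:green}, $\phi(\omega_0)$ is then an integer multiple of $h\psi(\omega_0)$. This contradicts $0<\phi(\omega_0)<h\psi(\omega_0)$.
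\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rmm}(b)]
We use a soft coordinate $y_1$ and a stiff coordinate $y_2$. The predictor displaces $y_2$ in proportion to $\phi(u)y_1$. The midpoint turns this displacement into a force which, on average, pushes $y_1$ away from zero. We make no attempt to optimize constants.

\emph{Step 1: the potentials.} Set
\[
\lambda=M/4,\qquad\mu=\tfrac12\sqrt{m\lambda},\qquad K=\frac{2^{12}m}{\mu h^2}.
\]
Then $\lambda h^2\le2^{-8}$ and $\lambda Kh^2=2^{14}\mu$. The hypothesis $h\ge C_0h_*$ gives $K=O(M/C_0^2)$ and $\kappa\ge(8C_0)^4$. For large $C_0$ we therefore have
\[
m\le\mu\le K\le\lambda/1000,
\]
and $\delta m\le1/(32\kappa)$ is as small as we wish.

Let $F$ be smooth and even, with $F(y)=my^2$ on $[-1,1]$, $2m\le F''\le20K$ everywhere, and $F''=20K$ on $[2,\infty)$. Then $F'(y)\ge16Ky$ for $y\ge10$. Define
\[
V_0(y)=F(y_1)+\tfrac K2y_1^2+Ky_1y_2+\tfrac\lambda2y_2^2,\qquad V_\pm(y)=F(y_1)\pm\mu y_1y_2+\tfrac\lambda2y_2^2 .
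\]
Their Hessians have spectrum in a compact subset of $(m,M)$, since $m(\lambda-m)>\mu^2$, $K(\lambda-m)>K^2$ and $\lambda+22K<M$.

Next choose $t_0,t_1$ to minimize $\E|\phi(u)-t_0-t_1\psi(u)|$, and let $\sigma(u)$ be the sign of this residual. As a function of $\psi(u)\in[0,\psi(h)]$, the residual has second derivative $e^{2\gamma u}\ge1$, so it has at most two zeros. Its second difference with spacing $\psi(h)/3$ is at least $\psi(h)^2/9$. Integrating this difference shows that the residual has $L^1$ norm at least $\psi(h)^3/54$ on $[0,\psi(h)]$. Since $\psi'\le1$ and $\psi(h)\ge3h/4$, the first-order conditions for the minimum give
\begin{equation}\label{eq:sigma}
\E\sigma(u)=\E[\sigma(u)\psi(u)]=0,\qquad\E[\sigma(u)\phi(u)]\ge h^2/128 .
\end{equation}

\emph{Step 2: an invariant region.} Consider a noise-free step in the plane, from the state $(x_1,x_2,v_1,v_2)$. Suppose it uses $V_0$ at the predictor and any convex combination of $V_0,V_+,V_-$ at the midpoint. Such a combination has the form
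\[
F(y_1)+\tfrac{\alpha_1}2y_1^2+\alpha_2y_1y_2+\tfrac\lambda2y_2^2,\qquad0\le\alpha_1\le K,\quad|\alpha_2|\le K .
\]
Write $w=x_1+v_1/\gamma$, $p=v_1/\gamma$ and $N=\|(x_2,v_2)\|$, and let
\[
\mathcal C=\{0<w\le80,\ |p|\le w/2,\ N\le w\}.
\]
On $\mathcal C$ we have $w/2\le x_1\le3w/2$, and both $|x_2|$ and $|x_2+\psi(u)v_2|$ are at most $\sqrt2N$. The midpoint satisfies
\begin{align*}
Y_1&=w-e^{-\gamma u}p-\phi(u)\big(F'(x_1)+Kx_1+Kx_2\big)\in[w/4,2w],\\
Y_2&=x_2+\psi(u)v_2-\phi(u)(\lambda x_2+Kx_1)\in[-3w,3w].
\end{align*}
The first component of the gradient, $g=F'(Y_1)+\alpha_1Y_1+\alpha_2Y_2$, thus obeys $|g|\le45Kw$. By \eqref{eq:wp},
\[
|w'-w|\le45\delta Kw,\qquad|p'|\le(1-8\delta M+90\delta K)\,w/2 .
\]

The second coordinate performs an RMM step for $\lambda y^2/2$, with the extra term $f=\alpha_2Y_1-\lambda K\phi(u)x_1$ in the midpoint gradient. Part (a), with both curvature bounds equal to $\lambda$, gives
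\begin{equation}\label{eq:N}
N'\le(1-\delta\lambda/8)N+\sqrt2\,\delta|f| .
\end{equation}
As $|f|\le3Kw$, we obtain $N'\le(1-\delta\lambda/8+5\delta K)w$.

If $w\ge40$, then $Y_1\ge10$ and $g\ge4Kw-3Kw$, so $w'\le(1-\delta K)w$. If $w\le40$, then $w'\le41$. Because $K\le\lambda/1000$, these estimates show that the step maps $\mathcal C$ into itself. Moreover, each inequality defining $\mathcal C$ holds afterwards with a margin $cw$, where $c>0$ is independent of the state, of $u$ and of $\alpha_1,\alpha_2$.

\emph{Step 3: repulsion from zero.} Define
\[
\rho=N/w,\qquad\rho_0=32Kh^2,\qquad\zeta=(\rho-\rho_0)_+,\qquad\mathcal L=-\log w+48\mu\zeta/\lambda .
\]
Every step from $\mathcal C$ satisfies $\mathcal L'-\mathcal L\le1$. If $w>1/2$, it also satisfies $\mathcal L'\le2$.

Now suppose that $w\le1/2$ and that the midpoint uses $V_{\sigma(u)}$. Then $|f|\le(2\mu+\frac34\lambda Kh^2)w\le\lambda Kh^2w$. Dividing \eqref{eq:N} by $w'\ge(1-45\delta K)w$ gives $\rho'\le(1-\delta\lambda/16)\rho+2\delta\lambda Kh^2$, and hence
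\begin{equation}\label{eq:zeta}
\zeta'\le(1-\delta\lambda/16)\,\zeta .
\end{equation}
Write $(x_2,v_2)/w$ as the sum of a vector $(\hat x,\hat v)$ of norm at most $\rho_0$ and a vector of norm $\zeta$, independently of $u$. Since $Y_1\le1$, we have $F'(Y_1)\le4mw$. Therefore $g/w\le\Xi(u)+2\mu\zeta$, where
\[
\Xi(u)=4m+\mu\sigma(u)\Big[\hat x+\psi(u)\hat v-\phi(u)\big(\lambda\hat x+Kx_1/w\big)\Big].
\]
We have $\lambda|\hat x|\le\sqrt2\lambda\rho_0\le K/4$ and $x_1/w\ge1/2$. By \eqref{eq:sigma},
\[
\E\,\Xi(u)\le4m-\mu Kh^2/512=-4m .
\]
Also $|\Xi|\le4m+65\mu Kh^2=C_1m$, where $C_1$ is an absolute constant.

Put $t=\delta(\Xi+2\mu\zeta)$. For large $C_0$ we have $|t|\le1/2$ and $t^2\le\delta m+\delta\mu\zeta$. Thus
\[
-\log(w'/w)\le t+t^2\le\delta(\Xi+m)+3\delta\mu\zeta .
\]
The last term is cancelled by \eqref{eq:zeta}, which leaves
\begin{equation}\label{eq:L}
\mathcal L'-\mathcal L\le\delta\big(\Xi(u)+m\big).
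\end{equation}
Let $c_1=(C_1+1)^{-2}$ and $\theta=c_1/(\delta m)$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we find
\begin{equation}\label{eq:mgf}
\E\exp\big(\theta\delta(\Xi(u)+m)\big)\le1-2c_1 .
\end{equation}

\emph{Step 4: the full chain.} Choose compact sets $I_\pm\subset\{u\in(0,h]:\sigma(u)=\pm1\}$ such that
\begin{equation}\label{eq:bad}
e^\theta\,\mathbb P(u\notin I_+\cup I_-)\le c_1 .
\end{equation}
Assign $V_0$ to the labels with $\omega_0=0$, and $V_\pm$ to those with $\omega_0\in I_\pm$. By Proposition~\ref{prop:ripple} we may apply Proposition~\ref{prop:switch}, with $d=2$ and $A=400$. Measure the planar variables in units of $R$, and start them at $(1,0,0,0)$.

Let $\mathcal H_k$ be the event that each of the first $k$ steps has three properties: the conclusion of Proposition~\ref{prop:switch} holds, the unscaled planar noise terms are at most $R^{1/4}$, and the step starts from $w\ge R^{-1/2}$. Such a step differs by $O(R^{-1/4}w)$ from the noise-free step with the same $u$ and the same convex combination. For large $n$, the margins in Step 2 keep the chain in $\mathcal C$, and all evaluation points have norm at most $A$. The noise changes $\mathcal L'$ by $o(1)$, uniformly.

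The next midpoint is independent of the past. When $w\le1/2$ we combine \eqref{eq:L}, \eqref{eq:mgf} and \eqref{eq:bad}. The expected multiplier of $e^{\theta\mathcal L}$ is then at most $(1+o(1))(1-c_1)\le1$. When $w>1/2$ we use $\mathcal L'\le3$. Hence
\[
\E\big[\mathbf 1_{\mathcal H_{k+1}}e^{\theta\mathcal L_{k+1}}\big]\le\E\big[\mathbf 1_{\mathcal H_k}e^{\theta\mathcal L_k}\big]+e^{3\theta}.
\]
Since $\mathcal L_0=0$ and $\mathcal L\ge-\log w$, Markov's inequality gives
\[
\mathbb P\big(\mathcal H_k,\ w_k<R^{-1/2}\big)\le(1+ke^{3\theta})R^{-\theta/2}.
\]
The sum of these bounds over $k\le T=n^{\theta/10}$ is $O(n^{\theta/5-\theta/4})=o(1)$. The other two ways of failing have total probability $O(T(e^{-cn}+e^{-c\sqrt R}))=o(1)$. With probability $1-o(1)$, the unscaled first coordinate therefore stays above $\sqrt R/2$ up to time $T$. This proves the claim with $c_0=c_1/10$.
\end{proof}

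\begin{proof}[Proof of Theorem \ref{thm:rmm}(c)]
Part (a) with $\gamma=4\sqrt M$ and $h=h_*/8$ gives the rate $\kappa^{-5/4}/128$.

Conversely, suppose that $c$ is a dimension-free rate. By part (b) and Proposition~\ref{prop:meta}, $h<C_0h_*$. For $U(x)=mx^2/2$ on $\R$, the mean of $(w,p)$ evolves by a matrix $\operatorname{diag}(1,\eta)+O(\delta m)$, by \eqref{eq:wp}. By Gershgorin's theorem, whether or not the two discs overlap, this matrix has an eigenvalue within $O(\delta m)$ of $1$. Since $\mathcal W_2$ dominates the distance between means,
\[
c=O(mh/\gamma)=O(mh_*/\sqrt M)=O(\kappa^{-5/4}).\qedhere
\]
\end{proof}

\subsection{Positive weights}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Constants depend only on $\Psi$. Here $1/\gamma\le\ell\le2/\gamma$, and we put $\delta=h\ell$. The differences satisfy
\[
w'=w-\delta\sum_i\tilde b_ig_i,\qquad p'=\eta p-\eta\delta\sum_ib_ig_i,
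\]
where $\tilde b_i=\eta b_i+(1-\eta)d_i\in[b_i/2,2b_i]$ for small $\epsilon_0$.

Let $\Gamma^2=\sum_ib_i|g_i|^2$. Positivity of all the weights gives $|g_i|\le C\Gamma$ for every $i$, so $|w-Y_i|\le C(|p|+h^2\Gamma)$. Also $(1-\eta^2)/\delta\ge\ell^{-2}\ge\gamma^2/4$. Using \eqref{eq:coco} and $|Y_i|^2\ge\frac12|w|^2-|w-Y_i|^2$, we obtain
\[
\frac{\mathcal E'-\mathcal E}\delta\le-\frac m4|w|^2-\frac{\Gamma^2}{2M}-\frac{\gamma^2}4|p|^2+C\Big(\Gamma|p|+m|p|^2+(h^2+\delta+mh^4)\Gamma^2\Big).
\]
We have $C\Gamma|p|\le\Gamma^2/(4M)+C^2M|p|^2$ and $h^2+\delta+mh^4=O(\epsilon_0/M)$. For small $\epsilon_0$ the right side is therefore at most $-m\mathcal E/4$. The result follows since $\delta\ge h/\gamma$.
\end{proof}

\section{Stochastic Gradients}

We adopt the hypothesis of \cite{LPW2} on the gradient estimator.

\begin{assumption}\label{as:G}
The estimator $\mathcal G(x,W)$ is continuously differentiable in $x$. For every $x$ it satisfies $\E\,\mathcal G(x,W)=\nabla U(x)$ and $\E\|D_x\mathcal G(x,W)-\nabla^2U(x)\|_{\rm op}^2\le C_G$.
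\end{assumption}

The exact gradient satisfies this for every $C_G\ge0$. Our lower bounds therefore also limit any theorem proved under Assumptions~\ref{as:U} and~\ref{as:G}. Below its threshold, RMM has an estimate of the same form as those in \cite{LPW2}.

\begin{theorem}
Let Assumptions~\ref{as:U} and~\ref{as:G} hold, and run RMM with an independent sample of $W$ at every gradient evaluation. Suppose that $\gamma\ge4\sqrt M$, $h\le\min\{1/(2\gamma),h_*/2\}$ and
\[
c(h):=\frac{mh}{4\gamma}-\frac{2h^2C_G}{\gamma^2}>0 .
\]
Then chains coupled synchronously in $u$, $B$ and $W$ satisfy $\E\|z_k-\tilde z_k\|^2\le(1-c(h))^k\|z_0-\tilde z_0\|^2$.
\end{theorem}

\begin{proof}
Condition on $u$, $B$ and the predictor sample. The difference of the two midpoint estimates is then $g+\varepsilon$, where $\E\varepsilon=0$. Integrating the Jacobian along a segment gives $\E|\varepsilon|^2\le C_G|Y|^2$. By \eqref{eq:wp}, this adds at most $2\delta^2C_G|Y|^2$ to $\E\,\mathcal E'$, where $\delta=h/\gamma$.

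Inequality \eqref{eq:diss} holds for an arbitrary vector $g_0$. It therefore holds in expectation with $m$ replaced by $m-2\delta C_G>0$. The predictor difference satisfies $\E|g_0|^2\le2(M^2+C_G)\mathcal E$. The remaining steps of that proof give
\[
\frac{\E\,\mathcal E'-\mathcal E}\delta\le-\Big(\frac m2-\delta C_G-3Mh^4(M^2+C_G)\Big)\mathcal E .
\]
Now use $3M^3h^4\le m/4$ and $3Mh^4=3\delta(M/\gamma^2)(\gamma h)^3\le\delta$, and iterate.
\end{proof}

\section{Conclusion}

We have shown that additional gradient evaluations can destroy the dimension-free convergence enjoyed by the integrators of \cite{LPW2}. For Nystr\"om methods with positive weights, the contraction estimate survives. The zero weight in RMM costs a factor of order $\kappa^{1/4}$ at high friction. The negative weights of high-order splitting methods rule out any dimension-free rate at small stepsizes once $\kappa>\kappa_*$.

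These are worst-case results. The potentials are built for a given stepsize and friction, and for RMM our compactness argument gives no explicit bound on the dimension required. We have not treated the borderline case $\kappa=\kappa_*$, splittings with several Ornstein--Uhlenbeck steps placed between the stages, or RMM outside the range $\gamma\ge4\sqrt M$, $h\le1/(2\gamma)$.

\end{document}
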